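# Exact Confidence Levels for Bayesian Distributionally Robust Optimization with Law Invariant Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian distributionally robust optimization (Bayesian-DRO) places an ambiguity set around each member of a possibly wrong model and averages the worst-case costs over the posterior. For i.i.d. data and bounded costs, we determine how often the result is an upper bound on the true expected cost, up to an arbitrarily small tolerance. Confidence levels are asymptotic, and are taken in the worst case over models and true distributions.

For Kullback–Leibler (KL) balls of radius $\epsilon$ and misspecification at most $\epsilon_0$, the level is exactly $\exp(-\epsilon_0/\epsilon)$ if $\epsilon\ge\epsilon_0$, and zero otherwise. The costs must be nonconstant and obey a distribution-free uniform law of large numbers. The only condition on the model is a lower bound on prior mass.

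We then show that no other law invariant ambiguity set can take the place of the KL ball. Suppose that the model is finite and that the truth lies in the ambiguity set of one of its members. For KL balls of finite positive radius, Bayes' rule has level $1/e$ and a clipped likelihood rule has level one. For any law invariant set that is not a KL ball, every rule that weights the model from the data, without seeing the cost, has level zero.

## 1 Introduction

This paper concerns the stochastic program

$$
\min_{x\in\mathcal X}\ \big\{g(x):=\mathbb E_Q[G(x,\xi)]\big\},\tag{1.1}
$$

where $Q$ is known only through an i.i.d. sample $\xi_1,\dots,\xi_N$. Shapiro, Zhou and Lin [23] proposed to fit a model $P_\theta$, $\theta\in\Theta$, by Bayes' rule, and to guard against errors in the model by ambiguity sets $\mathfrak M(P_\theta)$. With $\pi_N$ denoting the posterior, their Bayesian-DRO problem is

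$$
\min_{x\in\mathcal X}\ \int_\Theta\ \sup_{R\in\mathfrak M(P_\theta)}\mathbb E_R[G(x,\xi)]\ \pi_N(d\theta).\tag{1.2}
$$

They proved convergence of (1.2) for regular compact parametric models. They favored KL balls because the posterior converges to the KL projection of $Q$. They also gave heuristic rules for the radius, aiming to make the objective of (1.2) an upper bound on $g$.

This leaves two basic questions. Suppose that $Q$ does lie in the ambiguity set of some unknown member of the model. The posterior need not find that member, so with what confidence is (1.2) an upper bound? And is the KL divergence a convenience, or is it necessary?

Existing results do not settle these questions. The guarantees for parametric DRO in [15] assume an estimator that is close to $Q$ with high probability, which must be verified model by model. The radii in [9] depend on the realized divergence between $Q$ and the fitted distribution. Sensitivity of Bayesian-DRO is studied in [12]. Concentration theorems for misspecified posteriors require entropy, convexity or similar conditions [18, 20], and without them the posterior can be inconsistent [13]. Bounds under weaker conditions are available for other procedures, such as tempered posteriors [4] and smoothed mixtures [7].

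We answer the first question by a formula (Theorem 3.3). Assume that the prior gives mass $e^{-o(N)}$ to distributions within KL divergence $\epsilon_0$ of the truth. Assume also that the costs are bounded and nonconstant, and obey a distribution-free uniform law of large numbers. Then the worst-case asymptotic confidence of (1.2), with KL radius $\epsilon\ge\epsilon_0$, is

$$
\exp(-\epsilon_0/\epsilon).
$$

Thus a radius equal to the misspecification gives confidence $1/e$, and confidence $0.95$ needs a radius about $19.5$ times as large. The lower bound comes from a finite sample inequality that needs no compactness, continuity or entropy condition on the model. It uses the sharp small-deviation inequality of [11]. The upper bound needs only a model with two members.

The worst true distribution changes with $N$. For a fixed $Q$ and bounded costs the picture is better. Bayesian-DRO is then asymptotically valid, for all models and all radii that cover the misspecification, exactly when sample averages are asymptotically valid upper bounds uniformly in $x$ (Theorem 3.2).

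We answer the second question by a characterization (Theorem 3.4). We allow every law invariant ambiguity set. We also allow Bayes' rule to be replaced by any rule that computes weights from the model and the data. For finite models and bounded costs, the worst-case confidence is as follows.

| Ambiguity set | Bayes' rule, uniform prior | Best rule |
|---|---|---|
| KL ball, $0<\epsilon<\infty$ | $1/e$ | $1$ |
| KL ball, $\epsilon=0$ or $\epsilon=\infty$ | $1$ | $1$ |
| Any other law invariant set | $0$ | $0$ |

The last row includes the nondegenerate $\chi^2$, Hellinger and total variation balls, and the sets defining Conditional Value-at-Risk. The closest result known to us is that density estimation in total variation cannot have approximation factor below two [6]. The optimality theorem for KL divergence in [24] concerns a different problem, with reversed KL balls around the empirical distribution. Axiomatic characterizations such as [2] postulate a chain rule, whereas here the divergence is forced by a statistical requirement.

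Section 2 introduces the ambiguity sets and the notion of confidence. Section 3 contains the results and their proofs. Section 4 lists open problems.

## 2 Bayesian-DRO and its confidence level

Let $\Xi\subset\mathbb R^d$ be a Borel set of positive Lebesgue measure. All distributions on $\Xi$ have densities, and $q$ is the density of $Q$. A *model* is a jointly measurable family of densities $f_\theta$, indexed by an arbitrary measurable space $\Theta$. For a prior $\pi$, the posterior is

$$
\pi_N(B)=\frac{\int_B L_N\,d\pi}{\int_\Theta L_N\,d\pi},\qquad L_N(\theta):=\prod_{i=1}^N\frac{f_\theta(\xi_i)}{q(\xi_i)}.
$$

It is defined arbitrarily when the denominator vanishes. We write $G_x:=G(x,\cdot)$. The following assumption is in force whenever $G$ appears.

**Assumption 2.1.** The set $\mathcal X$ is a separable metric space. The cost $G$ is nonnegative, measurable in $\xi$ and continuous in $x$, and $\sup_x g(x)<\infty$.

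The optimism of the sample average approximation is

$$
S_N:=\sup_{x\in\mathcal X}\Big\{g(x)-\frac1N\sum_{i=1}^N G(x,\xi_i)\Big\}.
$$

By Fatou's lemma $g$ is lower semicontinuous. Hence the supremum can be taken over a countable dense set, and $S_N$ is measurable.

### 2.1 Law invariant ambiguity sets

Let $\rho$ be a law invariant coherent risk measure on bounded random variables. Thus $\rho_P(Z)$ depends only on the law of $Z$ under $P$. It is monotone, convex and positively homogeneous in $Z$, and $\rho_P(Z+c)=\rho_P(Z)+c$. The associated *law invariant ambiguity set* is

$$
\mathfrak M(P):=\{R:\ \mathbb E_R[Z]\le\rho_P(Z)\ \text{for all bounded }Z\}.
$$

The $\phi$-divergence balls considered in [23] are of this form [22]. We use the standard fact that every such $\rho$ satisfies

$$
\rho_P\big(\mathbb E_P[Z\mid\mathcal F]\big)\le\rho_P(Z)\tag{2.1}
$$

for every sub-$\sigma$-algebra $\mathcal F$; see [10, Section 4.5] and [17].

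### 2.2 Kullback–Leibler balls

Write $D(R\|P):=\mathbb E_R[\ln(dR/dP)]$, with value $+\infty$ unless $R\ll P$. For $\epsilon\in[0,\infty]$ put

$$
\varrho^P_\epsilon(Z):=\sup\{\mathbb E_R[Z]:\ R\ll P,\ D(R\|P)\le\epsilon\}.
$$

This is the entropic value-at-risk [1], and its ambiguity set is the KL ball. The cases $\epsilon=0$ and $\epsilon=\infty$ give the expectation and the essential supremum. For $0<\epsilon<\infty$ and bounded $Z$,

$$
\varrho^P_\epsilon(Z)=\inf_{\lambda>0}\big\{\lambda\epsilon+\lambda\ln\mathbb E_P[e^{Z/\lambda}]\big\}.\tag{2.2}
$$

By (2.2) and truncation, $\varrho_\epsilon^{P_\theta}(Z)$ is measurable in $\theta$ for every $Z\ge0$. Mixing $R$ with $P$ and using convexity of $D$ gives

$$
\varrho^P_\epsilon(Z)\ge(\epsilon/\epsilon')\,\varrho^P_{\epsilon'}(Z)\qquad\text{for }Z\ge0,\quad 0<\epsilon\le\epsilon'<\infty.\tag{2.3}
$$

The Bayesian-DRO objective and its optimism are

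$$
\mathfrak R_{N,\epsilon}(G_x):=\int\varrho_\epsilon^{P_\theta}(G_x)\,\pi_N(d\theta),\qquad
O_N(\epsilon):=\sup_{x\in\mathcal X}\{g(x)-\mathfrak R_{N,\epsilon}(G_x)\}.
$$

A bound on $O_N(\epsilon)$ applies in particular at a solution of (1.2). Radii are finite and positive unless stated otherwise.

### 2.3 Confidence of an updating rule

An *updating rule* $w$ assigns a probability vector $(w_1,\dots,w_M)$ to every finite model $\mathcal P=(P_1,\dots,P_M)$ and every sample, measurably in the sample. It may depend on $\rho$. Like a posterior, it does not depend on the cost. Define

$$
\operatorname{conf}(\rho,w):=\inf_{\mathcal P}\ \inf_{\delta>0}\ \liminf_{N\to\infty}\ \inf_{Q\in\bigcup_i\mathfrak M(P_i)}
Q^N\Big\{\mathbb E_Q[Z]\le\sum_iw_i\,\rho_{P_i}(Z)+\delta\ \text{ for all }Z\Big\},
$$

where $Z$ ranges over measurable functions from $\Xi$ to $[0,1]$. The infimum over $Q$ lies inside the limit, as is usual for a confidence level. It expresses that the user knows nothing about $Q$ except that one of the ambiguity sets contains it.

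## 3 Analysis

### 3.1 A finite sample bound

Following Schwartz [21], we bound the numerator and the denominator of the posterior separately. We do not try to locate the posterior. We show only that it avoids those $\theta$ whose robust costs are too low.

**Lemma 3.1.** *Let $A:=\{S_N\le\Delta\}\subset\Xi^N$ and $\Theta_A:=\{\theta:P_\theta^N(A)<e^{-N\epsilon}\}$. Then*

$$
\varrho_\epsilon^{P_\theta}(G_x)\ge g(x)-\Delta\qquad\text{for all }\theta\notin\Theta_A,\ x\in\mathcal X,
$$

*and*

$$
\mathbb E_{Q^N}\Big[\mathbf 1_A\int_{\Theta_A}L_N\,d\pi\Big]\le e^{-N\epsilon}.\tag{3.1}
$$

*Proof.* The first claim uses a conditioning argument of Csiszár [8]. Let $\theta\notin\Theta_A$. The set $A$ is symmetric, so the marginals of $P_\theta^N(\cdot\mid A)$ all equal one distribution $R$. Divergence from a product measure is superadditive, and therefore

$$
N\,D(R\|P_\theta)\le D\big(P_\theta^N(\cdot\mid A)\,\|\,P_\theta^N\big)=-\ln P_\theta^N(A)\le N\epsilon.
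$$

Moreover $\mathbb E_R[G_x]$ is the conditional mean, given $A$, of the sample average of $G_x$. Hence it is at least $g(x)-\Delta$. By Fubini's theorem, the left side of (3.1) is at most $\int_{\Theta_A}P_\theta^N(A)\,d\pi\le e^{-N\epsilon}$. ∎

For the denominator, let $U:=\{\theta:D(Q\|P_\theta)\le\epsilon_0\}$ and suppose that $\pi(U)>0$. Put

$$
Y_i:=\int\ln\frac{q(\xi_i)}{f_\theta(\xi_i)}\ \pi(d\theta\mid U).
$$

The negative part of the integrand is at most $f_\theta(\xi_i)/q(\xi_i)$, so Fubini's theorem applies. Together with Jensen's inequality it gives

$$
\int L_N\,d\pi\ge\pi(U)\exp\Big(-\sum_{i=1}^NY_i\Big),\qquad \mathbb E[Y_i]\le\epsilon_0,\qquad\mathbb E[e^{-Y_i}]\le1.\tag{3.2}
$$

The right tail of $Y_i$ is controlled only through its mean. We use the following consequence of [11, Theorem 1.1]; see also [19]. If $X_1,\dots,X_N$ are independent and nonnegative, with means at most one, then

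$$
\operatorname{Prob}\Big\{\sum_{i=1}^NX_i<s\Big\}\ge(1-1/s)^N\qquad\text{for every }s\ge N+1.\tag{3.3}
$$

**Lemma 3.2.** *For $0<\epsilon_0\le\epsilon$ and $t>0$,*

$$
\operatorname{Prob}\Big\{\sum_{i=1}^NY_i\le(N+1)\epsilon+\sqrt{8N\epsilon_0t}+t\Big\}\ge e^{-\epsilon_0/\epsilon}-e^{-t}.
$$

*Proof.* Let $V_i:=2(1-e^{-Y_i/2})$, so that $V_i\le\min\{Y_i,2\}$. Since $\mathbb E[e^{-Y_i}]\le1$,

$$
0\le\mathbb E[V_i^2]\le8\big(1-\mathbb E[e^{-Y_i/2}]\big)=4\,\mathbb E[V_i]\le4\epsilon_0.
$$

Bernstein's inequality for variables bounded above [5, Theorem 2.10] gives

$$
\sum_i(V_i-\mathbb E[V_i])\le\sqrt{8N\epsilon_0t}+t
$$

with probability at least $1-e^{-t}$.

The variables $X_i:=(Y_i-V_i+\mathbb E[V_i])/\epsilon_0$ are nonnegative, with means at most one. Put $a:=\epsilon_0/\epsilon\le1$ and apply (3.3) with $s=(N+1)/a$. Then $\epsilon_0\sum_iX_i<(N+1)\epsilon$ with probability at least $(1-a/(N+1))^N\ge e^{-a}$. Adding the two bounds proves the lemma. ∎

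**Theorem 3.1.** *Let $0<\epsilon_0\le\epsilon$ and $t>0$. Suppose that*

$$
\pi\{\theta:D(Q\|P_\theta)\le\epsilon_0\}\ge e^{-C}\tag{3.4}
$$

*and that $Q^N\{S_N>\Delta\}\le\alpha$. Put*

$$
\epsilon_N:=\epsilon+\sqrt{8\epsilon_0t/N}+(\epsilon+C+3t)/N.
$$

*Then, with probability at least $e^{-\epsilon_0/\epsilon}-2e^{-t}-\alpha$, the posterior gives mass at least $1-e^{-t}$ to a set of $\theta$ on which $\varrho_{\epsilon_N}^{P_\theta}(G_x)\ge g(x)-\Delta$ for all $x$. On this event,*

$$
\mathfrak R_{N,\epsilon}(G_x)\ge(\epsilon/\epsilon_N)(1-e^{-t})\,(g(x)-\Delta)\qquad\text{for all }x\in\mathcal X.\tag{3.5}
$$

*Proof.* Apply Lemma 3.1 with radius $\epsilon_N$. By (3.1) and Markov's inequality, $\int_{\Theta_A}L_N\,d\pi\le e^{t-N\epsilon_N}$ except with probability at most $\alpha+e^{-t}$. By (3.2) and Lemma 3.2, $\int L_N\,d\pi\ge e^{2t-N\epsilon_N}$ with probability at least $e^{-\epsilon_0/\epsilon}-e^{-t}$. When both bounds hold, $\pi_N(\Theta_A)\le e^{-t}$. Inequality (3.5) then follows from $G\ge0$ and (2.3). ∎

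### 3.2 A fixed true distribution

The sequence $NS_N$ is subadditive, bounded above by $N\sup_xg(x)$, and has nonnegative mean. By Kingman's theorem, $S_N$ converges with probability one (w.p.1) to a constant $\gamma\ge0$. For example, $\gamma=0$ when $\mathcal X$ is compact and $\sup_xG_x$ is integrable. Define the misspecification of the prior by

$$
\epsilon_*:=\inf\big\{r:\ \pi\{\theta:D(Q\|P_\theta)\le r\}>0\big\}.
$$

The next lemma will show that the dependence on $S_N$ in Theorem 3.1 cannot be removed. Like the counterexample in [3], it uses densities that happen to track the sample. Call $P$ *$\delta$-optimistic* if $\sup_x\{g(x)-\mathbb E_P[G_x]\}>\gamma-\delta$.

**Lemma 3.3.** *Let $0\le G\le1$, $\delta\in(0,1)$ and $c(\delta):=\frac12\exp(-2\delta^{-3})$. For every $N$ there are finitely many distributions $P_j\ne Q$, with weights $\nu_j$ of sum at most one, such that the following holds with probability at least $1-4\delta$. For some index $j_0$, the distribution $P_{j_0}$ is $\delta$-optimistic and*

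$$
\nu_{j_0}L_N(j_0)\ge c(\delta),\qquad\sum_{j\ne j_0}\nu_jL_N(j)\le\delta\,\nu_{j_0}L_N(j_0).
$$

*Proof.* Choose $m\ge N^2$ with $Q^m\{S_m>\gamma-\delta\}>1-\delta$. The same inequality holds when $\mathcal X$ is replaced by a suitable finite subset. Since $Q$ is nonatomic, there are nested partitions of $\Xi$ into $n=2^k$ cells of equal $Q$-mass along which the cell averages of each $G_x$ converge to $G_x$ in $L^1(Q)$.

For a set $I$ of $m$ cells, let $P_I$ be $Q$ conditioned on their union. As $n\to\infty$, a sample of size $m$ occupies distinct cells with probability tending to one. Hence, for large $n$, a uniformly random $I$ gives a $\delta$-optimistic $P_I$ with probability greater than $1-\delta$. Fix such an $n$ with $n>m/\delta$.

The $N$ observations occupy distinct cells except with probability at most $\delta$; condition on this event. The likelihood ratio of $P_I$ is $\Lambda:=(n/m)^N$ if $I$ covers the observations, and is zero otherwise. A uniformly random $I$ covers them with probability

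$$
h=\prod_{i=0}^{N-1}\frac{m-i}{n-i},\qquad\text{where}\quad h\Lambda\ge\prod_{i=0}^{N-1}(1-i/m)\ge\tfrac12.
$$

Draw $I_1,I_2,\dots$ independently and uniformly. Put $P_j:=P_{I_j}$ and $\nu_j:=h\exp(-hj/\delta^2)$, so that $\sum_{j\ge1}\nu_j\le\delta^2$. Keep only the indices $j\le J:=\lceil1/(\delta h)\rceil$.

Let $j_0$ be the first covering index in the infinite sequence. Each of the following statements fails with probability at most $\delta$.

- We have $j_0\le J$, because $(1-h)^J\le e^{-1/\delta}\le\delta$. In that case $\nu_{j_0}\Lambda\ge c(\delta)$.
- The distribution $P_{j_0}$ is $\delta$-optimistic, because $I_{j_0}$ is uniformly distributed by symmetry.
- The later indices contribute at most $\delta\nu_{j_0}\Lambda$, because their conditional expected contribution is at most $\delta^2\nu_{j_0}\Lambda$.

Earlier indices contribute nothing. By Fubini's theorem, some fixed choice of $I_1,\dots,I_J$ has the required property. ∎

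**Theorem 3.2.** *(i) For every model and prior, and every positive $\epsilon\ge\epsilon_*$,*

$$
\limsup_{N\to\infty}O_N(\epsilon)\le\gamma\quad\text{w.p.1}.
$$

*(ii) If $0\le G\le1$, then there are a countable model and a prior with $\epsilon_*=0$ such that, for every $\epsilon>0$,*

$$
\limsup_{N\to\infty}O_N(\epsilon)\ge\gamma-\sqrt{\epsilon/2}\quad\text{w.p.1}.
$$

*Proof.* (i) Take $\epsilon'>\epsilon_0>\epsilon$ and $\delta>0$. Apply Lemma 3.1 with radius $\epsilon'$ and $\Delta=\gamma+\delta$. W.p.1 the event $A$ occurs for all large $N$. By (3.1) and the Borel–Cantelli lemma, eventually $\int_{\Theta_A}L_N\,d\pi\le N^2e^{-N\epsilon'}$. By (3.2) and the strong law, $\int L_N\,d\pi\ge e^{-N(\epsilon_0+o(1))}$. Thus $\pi_N(\Theta_A)\to0$, and (2.3) gives

$$
\mathfrak R_{N,\epsilon}(G_x)\ge(1-o(1))(\epsilon/\epsilon')(g(x)-\gamma-\delta)
$$

for all $x$. Since $g$ is bounded, it remains to let $\epsilon'\downarrow\epsilon$ and $\delta\downarrow0$.

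(ii) Let $\delta_k:=2^{-k}$. Choose $a_k>0$ decreasing so fast that $2\sum_{l>k}a_l\le\delta_k^2a_kc(\delta_k)$. The unnormalized prior consists of blocks $k=1,2,\dots$. Block $k$ contains the distributions of Lemma 3.3 for $(\delta_k,N_k)$, with weights $a_k\nu_j$. It also contains one distribution $Q_k\ne Q$ with $D(Q\|Q_k)\le1/k$ and weight $a_k$. Hence $\epsilon_*=0$.

We choose $N_k>N_{k-1}$ recursively. The likelihood ratio of a fixed distribution other than $Q$ tends to zero w.p.1. So for large $N_k$, the earlier blocks and $Q_k$ together have weighted likelihood ratio at most $\delta_ka_kc(\delta_k)$ at time $N_k$, except with probability at most $\delta_k$. By Markov's inequality the same holds for the later blocks, however they are chosen.

Consequently, with probability at least $1-6\delta_k$, the posterior at time $N_k$ gives mass at least $1/(1+3\delta_k)$ to a single $\delta_k$-optimistic $P$. Pinsker's inequality gives $\varrho_\epsilon^P(G_x)\le\mathbb E_P[G_x]+\sqrt{\epsilon/2}$. The Borel–Cantelli lemma completes the proof. ∎

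**Remark 3.1.** For a single bounded cost, part (i) is close to [20, Theorem 1], which shows that the posterior abandons convex sets separated from the best fit in KL divergence. Part (i) is uniform in $x$, and it holds whether or not the posterior converges. It covers the newsvendor problem of [23], with exponential model and gamma prior, whenever demand has finite mean and $\epsilon\ge\epsilon_*$. That example meets neither the compactness assumption nor the exponential moment assumption of [23].

### 3.3 Confidence level and the size of the ambiguity set

We now ask for a guarantee that is uniform over the true distribution.

**Assumption 3.1.** (i) $0\le G\le1$. (ii) For every $\delta>0$, $\sup_QQ^N\{S_N>\delta\}\to0$. (iii) Some $G_x$ is not almost everywhere constant.

Given (i), condition (ii) holds, for example, when $\mathcal X$ is compact and $G$ is Lipschitz in $x$ uniformly in $\xi$.

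Fix $\epsilon_0,\epsilon>0$ and a sequence $C_N\ge\ln2$ with $C_N/N\to0$. Let $\kappa_N(\delta)$ be the infimum of $Q^N\{O_N(\epsilon)\le\delta\}$ over all models, priors and distributions $Q$ that satisfy (3.4) with $C=C_N$.

**Theorem 3.3.** *Under Assumption 3.1,*

$$
\lim_{\delta\downarrow0}\liminf_{N\to\infty}\kappa_N(\delta)=\lim_{\delta\downarrow0}\limsup_{N\to\infty}\kappa_N(\delta)=
\begin{cases}e^{-\epsilon_0/\epsilon},&\epsilon\ge\epsilon_0,\\0,&\epsilon<\epsilon_0.\end{cases}
$$

*Proof.* For the lower bound when $\epsilon\ge\epsilon_0$, use (3.5) with $\Delta=\delta/2$ and $t=\sqrt N$. Then $\epsilon_N\to\epsilon$ and $\alpha\to0$, uniformly over the instances considered.

For the upper bounds, let $Z=G_x$ be nonconstant and let $P_0$ have a positive density $f_0$. For $a>0$ let $T$ have density $f_T\propto e^{-aZ}f_0$. The divergence

$$
d:=D(P_0\|T)=\ln\mathbb E_{P_0}\big[e^{-a(Z-\mathbb E_{P_0}[Z])}\big]
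$$

takes every value in $(0,\infty)$ as $a$ varies. Direct calculation gives

$$
a^{-1}\big(\epsilon+\ln\mathbb E_T[e^{aZ}]\big)=\mathbb E_{P_0}[Z]-(d-\epsilon)/a.\tag{3.6}
$$

By (2.2), the left side is an upper bound on $\varrho_\epsilon^T(Z)$.

If $\epsilon<\epsilon_0$, choose $d=\epsilon_0$. Take $Q=P_0$ and the model consisting of $T$ alone. Then $O_N(\epsilon)\ge(d-\epsilon)/a>0$ for every sample.

Now let $\epsilon\ge\epsilon_0$. Fix $b>\epsilon$ and choose $d\in(\epsilon,b)$. Take sets $B_k$ with $P_0(B_k)=e^{-kb}$, put $R_k:=P_0(\cdot\mid B_k)$, and define

$$
P_1:=(1-c)\,T+c\sum_{k\ge1}\frac{R_k}{k(k+1)}.
$$

By (2.2) and (3.6), we can choose $c,\delta>0$ so small that

$$
\varrho_\epsilon^{P_1}(Z)\le\mathbb E_{P_0}[Z]-2\delta,\qquad d-\ln(1-c)<b.\tag{3.7}
$$

Use the model $(P_0,P_1)$ with the uniform prior, and the true distribution

$$
Q_N:=(1-\eta_N)P_0+\eta_NR_N,\qquad\eta_N:=\epsilon_0/(Nb).
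$$

By convexity, $D(Q_N\|P_0)\le\eta_NNb=\epsilon_0$. Thus (3.4) holds.

The function $\psi:=\ln((1-c)f_T/f_0)$ is bounded, and $\mathbb E_{P_0}[\psi]>-b$ by (3.7). We have $\ln(f_1/f_0)\ge\psi$ everywhere, and $\ln(f_1/f_0)\ge Nb-O(\ln N)$ on $B_N$. So if some observation falls in $B_N$, then

$$
\sum_i\ln\frac{f_1(\xi_i)}{f_0(\xi_i)}\ge\sum_i\psi(\xi_i)+Nb-O(\ln N).
$$

The right side tends to $+\infty$ in $Q_N^N$-probability. Some observation falls in $B_N$ with probability at least $1-(1-\eta_N)^N$, which tends to $1-e^{-\epsilon_0/b}$.

With at least this limiting probability, the posterior concentrates on $P_1$. Since $\mathbb E_{Q_N}[Z]\to\mathbb E_{P_0}[Z]$, inequality (3.7) then gives $O_N(\epsilon)>\delta$. Hence $\limsup_N\kappa_N(\delta)\le e^{-\epsilon_0/b}$ for all small $\delta$. Let $b\downarrow\epsilon$. ∎

The theorem converts a required confidence into a radius.

| $\epsilon/\epsilon_0$ | $<1$ | $1$ | $2$ | $5$ | $19.5$ | $99.5$ |
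|---|---|---|---|---|---|---|
| Confidence | $0$ | $0.368$ | $0.607$ | $0.819$ | $0.950$ | $0.990$ |

**Remark 3.2.** A small-radius approximation in [23, Section 3.3] suggests that half of $D(Q\|P_\theta)$ may suffice for an upper bound. Identity (3.6) shows that no fraction below one suffices in general, however small the divergence.

### 3.4 Choice of the ambiguity set

Let $\rho$ be any law invariant coherent risk measure. For a probability vector $v$ on a finite set $\Omega$ and $z\in\mathbb R^\Omega$, write $\rho_v(z)$ for the risk of $z$ under $v$. For a probability vector $u$, write

$$
u\prec v\quad\text{if}\quad u\cdot z\le\rho_v(z)\ \text{ for all }z.
$$

By finite dimensional duality, $\rho_v(z)=\max\{u\cdot z:u\prec v\}$.

Inequality (2.1) gives $v\prec v$. It also gives $\rho_v(Kz)\le\rho_{vK}(z)$ for every stochastic matrix $K$. This has two consequences:

$$
u\prec v\quad\Longrightarrow\quad uK\prec vK,\tag{3.8}
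$$

$$
v\le cv'\ \text{ and }\ z\ge0\quad\Longrightarrow\quad\rho_v(z)\le c\,\rho_{v'}(z).\tag{3.9}
$$

To obtain (3.9) for $c>1$, let $K$ keep the state with probability $1/c$ and otherwise draw it from $(cv'-v)/(c-1)$. Then $vK=v'$ and $Kz\ge z/c$.

The proof turns on the following property. We write $v(s)$ and $v(j\mid s)$ for marginal and conditional probabilities.

**Property (J).** Let $u\prec v$ be strictly positive probability vectors on $\{-1,1\}\times\Omega$, where $\Omega$ is any finite set, and suppose that $u(s)=1/2$ for both signs $s$. Then $u\prec v'$, where $v'(s,j):=\frac12v(j\mid s)$.

In words, correcting the reference probability of a balanced event never removes the truth from the ambiguity set. The passage from $v$ to $v'$ is Jeffrey's update, which is known not to increase KL divergence (cf. [16]). We first show that the reference distribution cannot be learned when (J) fails. As in other lower bounds for density estimation, such as [6], we hide structure at a scale that the sample cannot resolve.

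**Lemma 3.4.** *Suppose that (J) fails. Then there is $\delta>0$ with the following property. For every $\beta>0$ there is a finite model such that, for every $N$ and every updating rule, some $Q\in\bigcup_i\mathfrak M(P_i)$ and some nonrandom $Z:\Xi\to[0,1]$ satisfy*

$$
Q^N\Big\{\mathbb E_Q[Z]\le\sum_iw_i\,\rho_{P_i}(Z)+\delta\Big\}\le\beta.\tag{3.10}
$$

*Proof.* Let $u,v,v'$ violate (J). After translation and scaling, there are $z$ with entries in $[0,1]$ and $\delta>0$ such that

$$
u\cdot z=\rho_{v'}(z)+2\delta.\tag{3.11}
$$

Write $v(s)=(1-as)/2$, where $|a|<1$. With any positive density, $\Xi$ is isomorphic to $[0,1]$ modulo null sets. We may therefore work on $[0,1]$.

*The model.* Split $[0,1]$ into $n$ equal cells, with $n$ even. Let $\Sigma$ be the set of $\sigma\in\{-1,1\}^n$ whose entries sum to zero. For $\sigma\in\Sigma$, let $P_\sigma$ have density $1-a\sigma_k$ on cell $k$.

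*The true distributions.* Split each cell into $m$ equal subcells, and regard each subcell as a circle. In every subcell of cell $k$, lay out arcs labeled $j\in\Omega$, of relative lengths $v(j\mid\sigma_k)$. Rotate the pattern by a uniform angle, independently for different subcells, and let $\omega$ be the collection of angles.

A point $\xi$ of cell $k$ that lies in an arc labeled $j$ receives the label $\ell(\xi):=(\sigma_k,j)$. Under $P_\sigma$ the label has law $v$. Define

$$
\frac{dQ_{\sigma,\omega}}{dP_\sigma}:=\frac{u(\ell)}{v(\ell)},\qquad Z_{\sigma,\omega}:=z(\ell).
$$

For any bounded $W$, let $y$ be the vector of conditional means of $W$ given $\ell$ under $P_\sigma$. By (2.1),

$$
\mathbb E_{Q_{\sigma,\omega}}[W]=u\cdot y\le\rho_v(y)\le\rho_{P_\sigma}(W).
$$

Thus $Q_{\sigma,\omega}\in\mathfrak M(P_\sigma)$. The true mean of $Z_{\sigma,\omega}$ is $u\cdot z$.

*The sample does not reveal $\sigma$.* At a point labeled $(s,j)$, the Lebesgue density of $Q_{\sigma,\omega}$ is $u(j\mid s)/v(j\mid s)$. At any fixed point this density has mean one over $\omega$, and its values in different subcells are independent. So the average of $Q_{\sigma,\omega}^N$ over $\omega$ has density one at every sample that occupies $N$ distinct subcells. For each $\sigma$, this average is therefore within $N^2/(nm)$ of the uniform law in total variation.

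*Most members of the model underestimate the cost.* For $\tau\in\Sigma$ put $r(\sigma,\tau):=\sigma\cdot\tau/n$. Under $P_\tau$, the label $\ell$ has law

$$
v'(s,j)\,\big(1-as\,r(\sigma,\tau)\big).
$$

By (3.9), $\rho_{P_\tau}(Z_{\sigma,\omega})\le\rho_{v'}(z)+|r(\sigma,\tau)|$. In view of (3.11), the event in (3.10) implies

$$
\sum_{\tau\in\Sigma}w_\tau\,|r(\sigma,\tau)|\ge\delta.\tag{3.12}
$$

This event involves only $\sigma$ and the sample.

Let $\sigma$ be uniform on $\Sigma$. Then $\mathbb E[r(\sigma,\tau)^2]=1/(n-1)$ for each $\tau$. If the sample were uniform and independent of $\sigma$, Markov's inequality would bound the probability of (3.12) by $1/(\delta\sqrt{n-1})$. Hence the probability in (3.10), averaged over $(\sigma,\omega)$, is at most

$$
\frac1{\delta\sqrt{n-1}}+\frac{N^2}{nm}.
$$

Choose $n$ so that the first term is at most $\beta/2$. This fixes the model. Given $N$, choose $m$ so that the second term is at most $\beta/2$. Then some pair $(\sigma,\omega)$ satisfies (3.10). ∎

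It remains to identify the risk measures that satisfy (J).

**Lemma 3.5.** *If (J) holds, then $\rho=\varrho_\epsilon$ for some $\epsilon\in[0,\infty]$.*

*Proof.* In Steps 1–3 all probability vectors are strictly positive.

*Step 1: small moves.* Let $u\prec v$ on $\Omega$, and let $\hat v_j=v_j(1+\varphi_j)$ be another probability vector. Put $a:=u\cdot\varphi$. We claim that

$$
a>0\ \text{ and }\ 4\|\varphi\|_\infty^2\le a\quad\Longrightarrow\quad u\prec\hat v.\tag{3.13}
$$

Put $h_j:=(\varphi_j-a)/\sqrt{a(1+a)}$ and $b:=\sqrt{a/(1+a)}$. Then $|h_j|<1$, $u\cdot h=0$ and $v\cdot h=-b$.

Attach to state $j$ a random sign, equal to $s$ with probability $(1+sh_j)/2$. By (3.8), the extended vectors are related by $\prec$. The sign is balanced under the extension of $u$, and has law $(1-sb)/2$ under the extension of $v$.

Apply (J), and then discard the sign by (3.8). The first vector returns to $u$. The second becomes

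$$
\sum_{s=\pm1}\frac{v_j(1+sh_j)}{2(1-sb)}=v_j\,\frac{1+bh_j}{1-b^2}=v_j(1+\varphi_j).
$$

This proves (3.13).

*Step 2: large moves.* Suppose that $|\Omega|\ge3$, $u\prec v$ and $0<D(u\|\hat v)<D(u\|v)$. We claim that $u\prec\hat v$.

The function $F:=D(u\|\cdot)$ is smooth and strictly convex on the open simplex. It vanishes at $u$ and tends to infinity at the boundary. Each ray from $u$ therefore meets each positive level of $F$ exactly once. By the implicit function theorem, the meeting point depends smoothly on the direction and the level.

Since $|\Omega|\ge3$, the sphere of directions is connected. Hence there is a smooth path $v^t$, $0\le t\le1$, from $v$ to $\hat v$ in the open simplex along which $F(v^t)=F(v)-ct$, with $c>0$.

For $\varphi:=v^{t+\eta}/v^t-1$ we have $\|\varphi\|_\infty=O(\eta)$ uniformly in $t$. On the other hand,

$$
u\cdot\varphi\ge u\cdot\ln(1+\varphi)=F(v^t)-F(v^{t+\eta})=c\eta.
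$$

So (3.13) applies to every step of a sufficiently fine equal subdivision of the path. This proves the claim.

*Step 3: different spaces.* Let $u\prec v$. Let $\hat u,\hat v$ be vectors on any finite set with $0<D(\hat u\|\hat v)<D(u\|v)$. By (3.8), $u\otimes\hat u\prec v\otimes\hat u$. The product space has at least four points, so Step 2 gives $u\otimes\hat u\prec u\otimes\hat v$. Taking marginals yields $\hat u\prec\hat v$.

*Step 4: conclusion.* Let $\epsilon$ be the supremum of $D(u\|v)$ over all strictly positive pairs $u\prec v$ on finite sets. Fix a strictly positive $v$.

The set $\{u:u\prec v\}$ is closed and convex and contains $v$. It is therefore the closure of its strictly positive elements, and so lies in the KL ball of radius $\epsilon$. By Step 3 it contains every strictly positive $u$ with $0<D(u\|v)<\epsilon$. Together with $v$, these vectors are dense in the ball. Hence the set equals the ball.

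It follows that $\rho=\varrho_\epsilon$ on simple functions. Both functionals are $1$-Lipschitz in the supremum norm, so they agree on all bounded functions. ∎

**Theorem 3.4.** *Let $\rho$ be a law invariant coherent risk measure, and let confidence be defined as in Section 2.3.*

*(i) If $\rho=\varrho_\epsilon$ with $0<\epsilon<\infty$, then Bayes' rule with the uniform prior has confidence $1/e$, and there is an updating rule with confidence $1$.*

*(ii) If $\rho=\varrho_0$ or $\rho=\varrho_\infty$, then Bayes' rule with the uniform prior has confidence $1$.*

*(iii) In all other cases, every updating rule has confidence $0$.*

*Proof.* Part (iii) follows from Lemmas 3.4 and 3.5.

*Part (i), Bayes' rule.* The two-member models in the proof of Theorem 3.3, with $\epsilon_0=\epsilon$, give the upper bound $1/e$.

For the lower bound, fix a model with $M$ members, a tolerance $\delta$, and $Q\in\bigcup_i\mathfrak M(P_i)$. Call $i$ *bad* if $\mathbb E_Q[Z_i]>\varrho_\epsilon^{P_i}(Z_i)+\delta/2$ for some $Z_i:\Xi\to[0,1]$. Choose one such cost for each bad index. Apply Theorem 3.1 to these costs with

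$$
\epsilon_0=\epsilon,\qquad C=\ln M,\qquad t=\sqrt N,\qquad\Delta=\delta/4.
$$

Hoeffding's inequality allows $\alpha=Me^{-N\delta^2/8}$. By (2.3), once $N$ exceeds a threshold independent of $Q$, the set described in Theorem 3.1 contains no bad index. Thus, with probability at least $1/e-o(1)$, the bad indices have total weight at most $e^{-\sqrt N}$. On that event, for all $Z:\Xi\to[0,1]$,

$$
\sum_iw_i\,\varrho_\epsilon^{P_i}(Z)\ge\mathbb E_Q[Z]-\delta/2-e^{-\sqrt N}.
$$

*Part (i), a rule with confidence one.* We clip likelihood ratios, as in robust testing [14]. Put $\bar f:=\max_if_i$, $H:=N^{1/4}$ and $\eta:=N^{-1/8}$. Give all the weight to an index $k$ that minimizes the sample mean of

$$
\ell_i:=\min\{\ln(\bar f/f_i),H\}\in[0,H].
$$

Suppose that $D(Q\|P_{i_*})\le\epsilon$. By Hoeffding's inequality, $\mathbb E_Q[\ell_k]\le\mathbb E_Q[\ell_{i_*}]+2\eta$ with probability at least $1-2M\exp(-2N^{1/4})$. On this event, the function $\tilde f:=\max\{f_k,e^{-H}\bar f\}$ satisfies $\mathbb E_Q[\ln(q/\tilde f)]\le\epsilon+2\eta$. For $0\le Z\le1$ and $\lambda>0$, Jensen's inequality gives

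$$
\begin{aligned}
\mathbb E_Q[Z]&\le\lambda(\epsilon+2\eta)+\lambda\ln\int e^{Z/\lambda}\tilde f\,d\xi\\
&\le\lambda\epsilon+\lambda\ln\mathbb E_{P_k}[e^{Z/\lambda}]+\lambda\big(2\eta+Me^{1/\lambda-H}\big).
\end{aligned}
$$

For such $Z$, the infimum in (2.2) may be restricted to $\lambda\le1/\epsilon$. The term $\lambda\ln\mathbb E_{P_k}[e^{Z/\lambda}]$ is nonincreasing in $\lambda$. So replacing $\lambda$ by $\lambda+2/H$ raises the objective in (2.2) by at most $2\epsilon/H$. Consequently

$$
\mathbb E_Q[Z]\le\varrho_\epsilon^{P_k}(Z)+\frac{2\epsilon}H+\Big(\frac1\epsilon+\frac2H\Big)\big(2\eta+Me^{-H/2}\big).
$$

The error tends to zero uniformly in $Q$ and $Z$.

*Part (ii).* If $\epsilon=0$, then $Q$ is one of the finitely many $P_i$, and the posterior concentrates on the members equal to $Q$. If $\epsilon=\infty$, then with probability at least $1-M(1-\delta)^N$ every index with $Q\{f_i=0\}>\delta$ receives weight zero. Every other index satisfies $\mathbb E_Q[Z]\le\varrho_\infty^{P_i}(Z)+\delta$ for all $Z:\Xi\to[0,1]$. ∎

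**Remark 3.3.** Part (iii) is easy to apply. For $0<\epsilon<\infty$, the value $\varrho_\epsilon^P(\mathbf 1_B)$ is of order $1/\ln(1/P(B))$ as $P(B)\downarrow0$. The corresponding value is of order $P(B)$ for Conditional Value-at-Risk, and of order $\sqrt{P(B)}$ for a $\chi^2$ ball. For Hellinger and total variation balls it stays bounded away from zero. Hence none of these sets is a KL ball, unless it reduces to $\{P\}$ or contains every $R\ll P$.

**Remark 3.4.** In Lemma 3.4 the model is fixed, while $Q$ and $Z$ vary with $N$. For Bayes' rule they need not vary. Realize the vectors $u,v,v'$ of that proof as piecewise constant densities, and take the model $(v,v')$ with truth $u$. Since $D(u\|v')<D(u\|v)$, the posterior converges to $v'$ w.p.1. By (3.11), the limiting robust value lies below the true cost.

## 4 Conclusions and Future Work

Among law invariant ambiguity sets, only KL balls allow the weights in Bayesian-DRO to be learned with positive worst-case confidence when the set is not enlarged. With KL balls and costs satisfying Assumption 3.1, Bayes' rule needs nothing from the model beyond prior mass. Its worst-case confidence is then exactly $\exp(-\epsilon_0/\epsilon)$ for $\epsilon\ge\epsilon_0$. For finite models and bounded costs, clipping the likelihood raises this to one without increasing the radius.

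Several questions remain open. We have not determined the smallest enlargement that restores confidence for other divergences. Particular models, such as a given exponential family, may have a higher confidence than the worst case. Our results also do not cover dependent observations or Wasserstein balls, which are not law invariant in the sense of Section 2.1.
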